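# Write-and-f-array on hardware with fetch-and-add: a dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Obryk used the write-and-f-array to implement fetch-and-add. We ask the converse question: for which f does hardware fetch-and-add give a constant-time write-and-f-array?

We answer it for deterministic wait-free single-writer arrays of N elements, where f is the product of a fixed finite monoid. Words have Θ(log N) bits and support read, write, swap, CAS and fetch-and-add/and/or/xor. For polynomially many operations, exactly two complexities occur:

- If every element of a subgroup of the monoid commutes with all elements, write-and-f takes two steps.
- For every other monoid, it takes Θ(log N / log log N) steps in the worst case.

The single-threaded problem has an intermediate class, solved in O(log log N) time by van Emde Boas trees, and its constant-time class is characterized only conditionally. Under wait-freedom the intermediate class disappears and the characterization is unconditional.

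## 1 Introduction

A write-and-f-array [1] lets a thread change one element of an array and, in the same atomic action, learn the product of all the elements. Obryk builds it from CAS, treating the product as a black box, and obtains fetch-and-add as a special case. Many processors, however, already provide fetch-and-add. On them, an array whose product is addition needs no tree at all. This work determines which other finite products are equally easy, and what the remaining ones cost.

### 1.1 Instructions

Shared memory consists of any number of w-bit words. A *step* applies an instruction to one word and returns the word's previous value. The *standard instructions* are read, write, swap, CAS, fetch-and-add modulo 2^w, and bitwise fetch-and-and, fetch-and-or and fetch-and-xor. These are the operations of C++11 atomic integers.

Implementations are deterministic and must *serialize* (be linearizable). Local computation is free, threads may keep private state, and at least N threads may use the object. Step complexity is the worst case over all calls and schedules.

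### 1.2 Write-and-f-arrays

Fix a finite monoid M with identity 1. Constants may depend on M. Our object has the following single-threaded specification:

```
var T : array[N] of M                    (initially all 1)
function write-and-f_i(a)
    T[i] ← a
    return T[0]·T[1]⋯T[N−1]
function read
    return T[0]·T[1]⋯T[N−1]
```

As in [1], it is *single-writer*: calls with the same index i do not overlap.

Obryk's implementations extend Jayanti's f-array [2] and take O(log² N) or O(log³ N) steps. Related tree constructions reach logarithmic time for fetch-and-add [3] and for enqueues [4]. One fetch-and-add word of Ω(N) bits can hold a whole snapshot [5], so our question concerns short words.

The single-threaded version is the *dynamic word problem* of Frandsen, Miltersen and Skyum [6]. Fix ω ≥ 2 such that x^ω is idempotent for all x ∈ M. The elements x^(ω+1) are exactly those that lie in subgroups of M. The monoid belongs to the class **ZG** if all of them are *central*, that is, commute with every element.

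Commutative monoids are in ZG, and so is {1, a, b, ab, 0} with aa = bb = ba = 0. The three-element monoid whose product is "the first entry other than 1" is not.

Amarilli, Jachiet and Paperman [7] give single-threaded bounds of O(1) for ZG, O(log log N) for a larger class SG, and Θ(log N / log log N) outside SG. Their proof that only ZG admits constant time assumes a conjecture about priority queues. The three-element monoid above is in SG.

**Theorem 1.** Let M be a finite monoid.

- **(a)** If M is in ZG, there is an implementation from standard instructions on O(log N)-bit words in which write-and-f takes two steps and read takes one.
- **(b)** If M is not in ZG, every implementation from standard instructions on words of w ≥ log N bits has write-and-f step complexity Ω(log N / log w). This holds even for executions with at most N calls.
- **(c)** For every M and every bound m on the number of write-and-f calls, there is an implementation in which write-and-f takes O(log N / log log N) steps and read takes O(1). It uses read, CAS and fetch-and-or on O(log(N+m))-bit words, and memory polynomial in N+m.

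Parts (b) and (c) match when N ≤ m ≤ N^O(1) and w is a sufficiently large constant multiple of log N.

The main difficulty is (b) for monoids in SG, where no single-threaded argument can work. The closest lower bounds we know concern max registers. Aspnes, Attiya and Censor-Hillel [10] treat read/write memory. Hendler and Khait [11] also allow CAS, and show that constant-time reads force Ω(log log n)-step writes for n threads and n values. Neither allows fetch-and-add.

The idea of hiding a step on a short word among other threads' steps appears in work of Chan, Giakkoupis and Woelfel [12] on recoverable mutual exclusion. Our hiding must also respect the order of the array. We achieve this with a random schedule that loses only a polylogarithmic factor of the threads in each round.

## 2 The Constant-time Case

Let M be in ZG. By Ramsey's theorem, there is a k such that every colouring of the pairs of k points with |M| colours has a monochromatic triangle. Call an element *frequent* if it occurs in T at least k times, and *rare* otherwise. The next lemma is a form of the known structure of ZG [8], and we include a proof for completeness.

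**Lemma 1.** The product π of T is determined by the number n_a of occurrences of each element a and by the positions of the rare elements.

*Proof.* Let a occur at positions p₁ < … < p_k. Colour the pair i < j with the product T[p_i]⋯T[p_j − 1]. A monochromatic triangle gives a segment of T whose product is an idempotent of the form e = az.

Idempotents are central. Hence e = a^s z^s for all s ≥ 1, since by induction a^(s+1) z^(s+1) = a^s e z^s = ee = e. It follows that a^ω e = e. Also π = eπ, so a^ω π = π.

We may therefore put a copy of the central idempotent a^ω next to every occurrence of every frequent a, without changing the product. These occurrences become a^(ω+1), which is central. So π is the product of the elements (a^(ω+1))^(n_a) over frequent a, times the product of the rare entries in their order. ∎

*Proof of Theorem 1(a).* One word W has a field for every a ≠ 1 and every 0 ≤ d < k. The field holds the sum of (i+1)^d over the positions i with T[i] = a. This takes O(log N) bits. Thus W = Σ_i code(i, T[i]) for a fixed function code.

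```
function write-and-f_i(a)
    b ← Old[i].swap(a)                   (Old[i] is initially 1)
    δ ← code(i,a) − code(i,b)
    return decode(W.fetch-and-add(δ) + δ)
function read
    return decode(W.read())
```

The fields with d = 0 give the counts. By Newton's identities, the other power sums determine the positions of each rare a ≠ 1, as in syndrome decoding. Entries equal to 1 do not affect the product, so decode exists by Lemma 1. Each call serializes at its access to W. ∎

## 3 The Batch

The lower bound uses a helper construction, the *batch*. It lets many threads take a step on one word while the word's final value stays independent of how many of them do so.

A batch has an *input* value u. It is shown a sequence of at most n steps by distinct threads, called its *visitors*. On each arrival it either *accepts* the visitor and assigns it a response, or *rejects* it. At some point it may *fire*, which fixes its *output* v. It accepts nothing before firing.

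We divide visitors into seven *kinds*:

- *add*, *xor*, *and*, *or*;
- *store*: a write or a swap;
- *idle*: a read, or a CAS that would leave u unchanged;
- *cas*: a CAS that would change u.

The behaviour of a batch is given by its *shape*. The shape *solo* fires at the first visitor and accepts it with response u. The output is the result of applying that step to u. All later visitors are rejected.

Every other shape is a triple (κ, b, j), where κ is a kind, b ≤ n is a power of two, and 1 ≤ j ≤ 4w. Visitors of kind κ fill a table row by row, with b visitors in each row. The first j rows are the *reserve*, and the batch fires when they are complete. Row j+1 holds the *candidates*. Only candidates can be accepted, by the following rules.

1. **Add, xor.** Write + for the group operation. For column i, let S_i be the set of subset sums of its reserve operands. On firing, choose each s_i uniformly from S_i and set v = u + s₁ + … + s_b. The candidate in column i, with operand a, is accepted if s_i − a ∈ S_i.
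2. **Store.** The output v is the value stored by the last reserve step. Every candidate is accepted.
3. **And, or, idle, cas.** The output v is obtained by applying the reserve to u in order. A candidate is accepted, with response v, if it leaves v unchanged.

In the first two cases, the response is the result of applying the previously accepted steps to u in order.

**Lemma 2.** At any time after firing, the steps accepted so far and some subset of the reserve can be ordered so that they take the word from u to v and every accepted step gets its assigned response.

*Proof.* This is immediate for solo. In case 3, run the reserve and then the accepted steps. In case 2, run the accepted steps and then the last reserve step.

In case 1, run the accepted steps first. Then, for each column i, run a subset of its reserve. Choose one with sum s_i − a if a candidate with operand a has been accepted in that column, and one with sum s_i otherwise. ∎

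Put R = 4w + 1.

**Lemma 3.** For every input and every sequence of ν ≥ 1 visitors, some shape accepts at least ν/(56R) of them in expectation.

*Proof.* If ν < 7R, use solo. Otherwise some kind κ has ν′ ≥ ν/7 ≥ R visitors. Let b be the largest power of two with bR ≤ ν′. Then b > ν/(14R), and the table has at least R full rows. It suffices to show that, for uniformly random j, the shape (κ, b, j) accepts at least b/4 visitors in expectation.

In case 2, all b candidates are accepted.

In case 3, apply the first R rows to u in order. The value changes at most w times: *and* and *or* change bits in one direction only, *idle* changes nothing, and after one *cas* step all the others fail. If row j+1 makes no change, all its members are accepted. This holds for at least 3w of the 4w values of j.

In case 1, fix a column. Let S^j be the set of subset sums of its first j operands, and let a be its next operand. The acceptance probability is

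ρ_j = |S^j ∩ (S^j + a)| / |S^j|.

Since S^(j+1) = S^j ∪ (S^j + a), we have |S^(j+1)| = (2 − ρ_j)|S^j|. These sets have at most 2^w elements, and (3/2)^(2w) > 2^w. So fewer than 2w values of j have ρ_j ≤ 1/2, and the average of ρ_j is at least 1/4. ∎

## 4 The Lower Bound

### 4.1 Thresholds

A *threshold protocol* has writers 1, …, n, each running one procedure of at most t steps. It also has queries Q₀, …, Q_(n−1), each of at most q steps, where q ≥ 1. When Q_k is run alone by a new thread after any execution of the writers, it must answer:

- *no*, if no writer greater than k has started;
- *yes*, if some writer greater than k has finished.

Fix such a protocol that uses standard instructions. Pad each writer with final reads, so that it takes exactly t steps.

We define a random process called the *sweep*. It is not itself an execution, but Lemma 4 will extract executions from it.

Let p = 1/(2q). A random *label* is *blank* with probability 1 − p. Otherwise it is a uniformly random pair consisting of a *round* r ∈ {1, …, t} and a shape. The number of such pairs is

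L ≤ t(1 + 28w(log₂ n + 1)).

Every word c gets its own infinite sequence of independent labels, and the first is initially *current*. The word also has a value val(c), initially its value in the protocol.

The current label is *usable* if it is not blank and its round exceeds the rounds of all batches that have fired on c. A usable label has a batch of its round and shape. The batch has its own independent coins, and its input is val(c) at the time the label became current.

```
for x ← 1 to n
    for r ← 1 to t
        let σ be step r of writer x, given its assigned responses
        let c be the word that σ accesses
        if a batch of round r has fired on c
            show σ to that batch
        else if the current label of c is usable and has round r
            show σ to the label's batch
            if the batch fires
                val(c) ← its output
                make the next label of c current
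        if σ was not accepted, go on to the next writer
```

Let val_k denote the values of all words after the turn of writer k, with val₀ the initial memory. Let A_r be the set of writers whose first r steps are accepted. In particular |A₀| = n.

**Lemma 4.** For every outcome of the sweep and every k, there is an execution involving only writers 1, …, k that ends with memory val_k. In it, every writer of A_t that is at most k finishes.

*Proof.* Stop the sweep after writer k, and consider the batches that have fired. We build the execution in t rounds. After round r, two conditions will hold:

- each writer x ≤ k in A_r has taken exactly r steps and received the assigned responses;
- each word holds the output of its last batch of round at most r, or its initial value if there is none.

Consider a batch of round r on a word c. Batches on c fire in strictly increasing order of rounds, so after round r−1 the word holds this batch's input. Its visitors belong to writers in A_(r−1), so they are exactly the steps those writers are about to take. Run the sequence given by Lemma 2.

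Different batches of round r have different words and disjoint sets of writers, so we can run them one after another. A reserve writer is not in A_r and is never scheduled again. Both conditions are preserved, and for r = t they give the lemma. ∎

The *trace* at a point of the sweep records which steps have been accepted, with their responses. It also records which batches have fired, when, and with which labels and outputs. It records nothing about unfired batches.

**Lemma 5.** Fix a point of the sweep, a possible trace τ at that point, and a word c. Given τ, the current label of c is non-blank with probability at most p.

*Proof.* The trace determines which label in the sequence of c is current. Call it λ, and fix all other randomness. If some value of λ produces τ, then the blank value does too, because a batch that has not fired accepts nothing and changes nothing.

Let α be the probability of τ given that λ is blank. Then Pr[τ and λ non-blank] ≤ pα, whereas Pr[τ and λ blank] = (1 − p)α. The claim follows. ∎

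We now bound the expected size of A_t from both sides.

**Lemma 6.** E|A_t| ≤ 1.

*Proof.* Condition on the trace after writer k < n, which determines val_k. By Lemma 4, the query Q_k answers *no* on this memory. It accesses at most q words. By Lemma 5, with probability at least 1 − qp = 1/2 all of them have blank current labels.

In that case their values never change again. Then Q_k also answers *no* on val_z for every z > k, and Lemma 4 implies that z ∉ A_t.

So, given any trace after writer k, the probability that A_t has a member greater than k is at most 1/2. Apply this with k = 0, and then with k equal to each successive member of A_t. We get Pr[|A_t| ≥ s] ≤ 2^(−s). Summing over s ≥ 1 proves the lemma. ∎

**Lemma 7.** For 1 ≤ r ≤ t, we have E|A_r| ≥ E|A_(r−1)| / (224qRL).

*Proof.* For each word c, let λ_c be the first label in its sequence that is blank or has round at least r. Call the labels before it *early*. Let 𝒢 consist of the lists of early labels of all words, together with the coins of their batches.

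We claim that 𝒢 determines everything the sweep does with steps of rounds below r. While an early label is current on c, steps of rounds at least r are shown to no batch on c. Once the early labels are used up, no label of round below r is ever usable on c again: either λ_c is still current, or a batch of round at least r has fired. The claim follows by induction along the sweep.

Call a writer in A_(r−1) *clear* if, when its step r is considered, the early labels of that step's word are used up. By the claim, 𝒢 determines the clear writers, their steps of round r, and the value of each word when its early labels run out.

The trace just before step r of writer x determines whether x ∈ A_(r−1) and, if so, which word it accesses. If x is then not clear, the current label of that word is early, hence non-blank. Lemma 5 gives

E[number of clear writers] ≥ (1 − p) E|A_(r−1)| ≥ E|A_(r−1)| / 2.

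Now condition on 𝒢, and take a word c with ν ≥ 1 clear writers. The label λ_c is distributed as a random label conditioned on being blank or having round at least r. So it equals any given label of round r with probability at least p/L.

If λ_c has round r, it is usable when it becomes current, and its batch is shown exactly these ν steps. Their order and the batch's input are fixed by 𝒢, and its coins are independent of 𝒢. Considering just the shape supplied by Lemma 3, the expected number of accepted steps of round r on c is at least (p/L)·ν/(56R).

Sum over all words, take expectations, and substitute p = 1/(2q). ∎

**Theorem 2.** Every threshold protocol that uses standard instructions on words of w ≥ log n bits has t = Ω(log n / log(qw)).

*Proof.* Lemmas 6 and 7 give n ≤ (224qRL)^t. We may assume t ≤ log n, and then 224qRL = O(qw⁴). ∎

### 4.2 Monoids outside ZG

*Proof of Theorem 1(b).* Let write-and-f take at most t steps. We may assume 1 ≤ t ≤ log N.

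**Case 1: some idempotent e is not central.** Choose y with ey ≠ ye. Then eye differs from ey or from ye. The two possibilities are mirror images, so assume eye ≠ ey.

Let n = ⌊N/2⌋. Writer x writes e at position 2x − 1. The query Q_k writes y at position 2k and multiplies the returned product by e on the left.

If no writer greater than k has started, the returned product is y or ey, so the query obtains ey. If one has finished, the returned product is ye or eye, so the query obtains eye. This is a threshold protocol with q = t, and Theorem 2 applies.

**Case 2: all idempotents are central.** Since M is not in ZG, there are g = x^(ω+1) and y with gy ≠ yg. This case is already hard for one thread [6, 7]. We give the chronogram argument of Fredman and Saks [9], to check that it tolerates private state and needs only N calls.

Put e = g^ω and ḡ = g^(ω−1). The map z ↦ gzḡ permutes eM. It does not fix ey, for otherwise multiplying by g on the right would give gy = yg. Let d ≥ 2 be the length of the orbit of ey.

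Suppose the array contains only g and 1. A *query* at an unused position writes 1 there and then writes y. If there are i copies of g to its left and j to its right, the two results are g^(i+j) and g^i y g^j. From them it computes

e · g^i y g^j · (g^(i+j))^(ω−1) = g^i (ey) ḡ^i,

which determines i mod d.

Let β = 8tw, and let h be the largest integer with (h+1)β^h ≤ N. The bound is trivial if h = 0, and otherwise h = Ω(log N / log w). Form n = β^h consecutive blocks of h+1 positions, numbering the blocks from 0.

Run *epochs* ℓ = h, …, 1. Epoch ℓ writes g or 1, according to a fair coin, to position ℓ of every block whose number is divisible by n/β^ℓ. Finally, query the last position of a uniformly random block. Calls do not overlap, and each position has its own thread. Assign each accessed word to the last epoch that accessed it.

Fix ℓ and the coins of all other epochs, and put s = β^ℓ. The later epochs take at most 2tβ^(ℓ−1) steps, so they have at most 2^(s/4) possible sequences of responses. Such a sequence determines the words they access and the values they leave there. Put those values into the memory as it was before epoch ℓ. The resulting *hybrid* memory is correct except on words assigned to epoch ℓ.

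The blocks form s runs of length n/s. After subtracting the known contribution of the other epochs, all queries in a run reveal the same prefix sum modulo d of the coins of epoch ℓ. These s sums determine the coins. Guess each sum by a majority vote of its queries, simulated for at most 2t steps on the hybrid memory.

Suppose at most a fraction δ of the real queries access a word assigned to epoch ℓ. Then at most 2δs guesses are wrong. For a small constant δ = δ(d) > 0, there are at most 2^(s/4) ways to correct that many guesses. So this situation arises for at most 2^(s/2) of the 2^s outcomes of the coins.

Hence the random query accesses a word assigned to epoch ℓ with probability at least δ/2. Summing over the epochs gives 2t ≥ δh/2. ∎

## 5 The General Implementation

We use a complete tree of arity B = max(2, ⌈(log N)^(1/3)⌉). Its leaves are the array elements, padded with entries equal to 1, and its depth is O(log N / log log N). As in [1], calls climb the tree in groups, and a group is ordered by child.

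We must spend O(1) steps per level, so a thread cannot read all B children. Instead, the children's values are put by fetch-and-or into a common word, which is replaced every B versions. A thread may keep missing the current word, so each new version also helps one child, in rotation.

### 5.1 Histories and offers

We use Obryk's history object, without reusing memory. It consists of a counter C and an array A whose entry 0 is initialized and whose other entries are ⊥.

- current() reads v from C and returns (v, A[v]).
- get(v) returns A[v].
- publish(v, z) performs A[v].CAS(⊥, z) and then C.CAS(v−1, v). It is called only after reading version v−1.

The *creator* of version v is the thread whose CAS on A[v] succeeds. Two properties are immediate. After any publish(v, ·), the version is at least v. Also, the version stays v−1 from the creator's read of v−1 until its call to publish.

Every node x has a history H_x of *records*. A record has a value val ∈ M and an integer hint. At an internal node it also has a vector vec of B child values and a field seen, and it carries copies of the seen fields of the B preceding records. In record 0 all monoid values are 1.

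Every non-root node y has a history G_y of *offers*. An offer (a, k) proposes record a of y to the parent x, with *stamp* k. Offer 0 is (0, 0).

Every internal node x has words Box_x[s], for s ≥ −1, initially zero. Each is divided into B² slots of constant size. We write slot(y, k) for slot (y, k mod B) of Box_x[⌊k/B⌋]. Elements of M have nonzero codes.

```
function offer(y)                              (x is the parent of y)
 1  (i, (a₀,k₀)) ← G_y.current()
 2  a ← version of H_y;  k ← 1 + version of H_x
 3  if a > a₀ and k > k₀ then G_y.publish(i+1, (a,k))
 4  (·, (a,k)) ← G_y.current()
 5  fetch-and-or the code of H_y.get(a).val into slot(y,k)

function refresh(x)
 6  (v, old) ← H_x.current();  ℓ ← v+1
 7  hint ← version of G_x                      (0 at the root)
 8  offer(child number ℓ mod B of x)
 9  seen ← contents of Box_x[⌊ℓ/B⌋−1] and Box_x[⌊ℓ/B⌋]
10  for each child y: vec[y] ← value in y's nonempty slot of largest
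        stamp in seen, or old.vec[y] if there is none
11  H_x.publish(ℓ, new record with val = product of vec)

function write-and-f_i(z)
12  y ← leaf i;  a ← 1 + version of H_y;  res ← z
13  H_y.publish(a, record with val = z and hint = version of G_y)
14  while y is not the root
15      x ← parent of y
16      repeat twice: { refresh(x); offer(y) }
17      refresh(x); refresh(x)
18      ℓ ← locate(y, a)                       (Lemma 11)
19      new ← H_x.get(ℓ).vec;  old ← H_x.get(ℓ−1).vec
20      res ← (∏_{y'<y} new[y']) · res · (∏_{y'>y} old[y'])
21      y ← x;  a ← ℓ
22  return res

function read
23  return val of the current record of the root
```

### 5.2 Correctness

Both coordinates of successive offers strictly increase. So each slot belongs to at most one offer and only ever receives one code.

We say that a record *sees* an offer if the offer's slot is nonempty in the record's seen field. Record ℓ sees only stamps at most ℓ, since its creator executes line 9 while the version is ℓ−1. Let a_y(ℓ) be the largest first coordinate of an offer of y seen by records 1, …, ℓ of the parent, or 0 if there is none.

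**Lemma 8.** In record ℓ, the entry vec[y] is the value of record a_y(ℓ) of y.

*Proof.* We use induction on ℓ. If record ℓ sees no offer of y, neither quantity changes. Otherwise let k be the largest stamp of y that it sees. Suppose an earlier record saw a stamp k′ > k of y. Then k < k′ ≤ ℓ, so slot(y, k′) lies in one of the two boxes read for record ℓ. The slot was already nonempty at that time, contradicting the choice of k. ∎

**Lemma 9.** If (a, k) is an offer of y other than offer 0, and the parent has a record k+B, then a_y(k+B) ≥ a.

*Proof.* Let the offer have version i+1. Its creator read version i of G_y, then version a of H_y, and then version k−1 of H_x.

For some ℓ with k < ℓ ≤ k+B, the creator of record ℓ calls offer(y). It does so after those three reads. If it finds version i in line 1, it passes the test in line 3. So in all cases, line 4 gives it an offer of version at least i+1. That offer has a stamp between k ≥ ℓ−B and ℓ. The creator fills its slot in line 5 and sees it in line 9. ∎

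**Lemma 10.** Suppose record a ≥ 1 of y exists before line 16. After line 17, some record ℓ of the parent has a_y(ℓ) ≥ a.

*Proof.* We first show that the second offer(y) in line 16 obtains, in line 4, an offer (a′, k) with a′ ≥ a. Suppose it does not. Then all offers up to that time have first coordinate less than a.

Consider either repetition in line 16, and the offer that is current at its start. The call to refresh advances H_x, so afterwards that offer's stamp is at most the version of H_x. If the offer is still current in line 1, the test in line 3 passes. Either way, G_y advances before line 4.

So if G_y had version i before line 16, it reaches i+2. The creator of offer i+2 read version i+1 after line 16 began. It therefore read a version of H_y that is at least a, which is a contradiction.

The slot of (a′, k) is thus filled before line 17. Let v be the version of H_x when that line starts, so k ≤ v+1. Record ℓ = v+2 exists when the line ends, and its creator read the boxes after the slot was filled. If ℓ ≤ k+B, the record sees the offer. Otherwise Lemma 9 applies. ∎

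The next lemma uses the hint in the manner of the approximate parent indices in [4].

**Lemma 11.** After line 17, the least ℓ with a_y(ℓ) ≥ a can be found in O(1) steps.

*Proof.* Let h be the hint in record a of y. It was read while H_y had version a−1, so offers up to h have first coordinate less than a. Offer h+2, if it exists, was prepared after that moment and has first coordinate at least a−1. Offer h+3 then has first coordinate at least a.

The first offer (a′, k) with a′ ≥ a exists by Lemma 10, so we find it by trying h+1, h+2 and h+3 in order.

The required ℓ is the first record that sees an offer of y with stamp at least k. We have ℓ ≥ k, and ℓ ≤ k+B by Lemma 9. Read the current version v of H_x, and then record min(v, k+B). It carries the seen fields of all records from k to itself, and these determine ℓ. ∎

*Proof of Theorem 1(c).* To record ℓ of each node x we assign a sequence S_x(ℓ) of calls. For a leaf, it consists of the first ℓ calls on that element. For an internal node, S_x(0) is empty. To get S_x(ℓ) from S_x(ℓ−1), take the children y from left to right, and append the calls of S_y(a_y(ℓ)) that are not in S_y(a_y(ℓ−1)), in their order.

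By Lemma 8 and induction on height, the value of record ℓ is the product of the subarray of x after the calls S_x(ℓ).

The loop in line 14 maintains the following invariant. Record a is the first record of y whose sequence contains our call, and res is the product of the subarray of y just after our call in that sequence.

This holds at the leaf. By Lemma 11, ℓ is the first record of x whose sequence contains the call. At the call's place in S_x(ℓ), the children to the left of y have their values from record ℓ, and those to the right have their values from record ℓ−1. So line 20 preserves the invariant.

Serialize each write-and-f when the first root record containing it becomes current, ordering simultaneous calls by that record's sequence. This moment lies after the call publishes its leaf record and before it returns. Serialize each read when it reads the root's counter. All returned values then agree with the specification.

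Each level takes O(1) steps. Version numbers are O(m), and a record takes O(B³ + log m) = O(log(N+m)) bits. Each node uses O(m) words. ∎

## 6 Extensions and Open Problems

Theorem 2 applies beyond arrays. A priority queue with keys 1, …, n gives a threshold protocol, and so does a fetch-and-max word. With n+1 threads and standard instructions on Θ(log n)-bit words, deterministic wait-free implementations of either need Ω(log n / log log n) steps for some operation. In particular, fetch-and-add does not suffice to carry the van Emde Boas bound over to this setting.

Three questions remain open.

- **Does the dichotomy survive hardware fetch-and-max?** Case 2 of Section 4.2 holds for arbitrary single-word instructions. Theorem 2 fails once fetch-and-max is allowed, so Case 1 would need a new argument.
- **What happens for finite semigroups without an identity?** Our reductions use the identity to fill unused positions.
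- **Can Theorem 1(c) be made more economical?** We do not know whether it can avoid fetch-and-or, or support unboundedly many operations in near-linear memory.
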